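# Coresets for the Position of the Fermat Point and for n-Ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a set of $n$ weighted points in $\mathbb R^d$, and let $\varphi(x)=\sum_{a\in A}w(a)\|x-a\|$. The minimizer of $\varphi$ is the *Fermat point*, and its level sets are the *$n$-ellipses*. Known coresets preserve the values of $\varphi$. For nearly collinear $A$, this still lets the Fermat point move by a constant fraction of the diameter.

We show that the position can be preserved, with no assumption on $A$. For $0<\varepsilon\le1/2$, every $A$ has a reweighted subset of size
$$O\big(\min\{\varepsilon^{-2},\ \sqrt d\,\varepsilon^{-1}\log^4(1/\varepsilon)\}\big)$$
that moves the Fermat point and all $n$-ellipses by at most $\varepsilon D$. Here radii are measured from the minimum of $\varphi$, and $D$ is the diameter of the input together with the region under consideration. The guarantee survives the addition of arbitrary points, convex costs and convex constraints. A Monte Carlo algorithm attains size $O(\varepsilon^{-2})$ in $O(nd\log(1/\varepsilon))$ real arithmetic operations. We also prove that reweighted subsets need size $\Omega(\min\{\varepsilon^{-2},\sqrt d\,\varepsilon^{-1}\})$ in the worst case. As an application, one pass over a stream, storing $O(\varepsilon^{-2}\log^4n)$ points, determines the Fermat point within $\varepsilon$ times the diameter, with high probability.

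**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Fermat point, geometric median, n-ellipse, coreset, subdivision, streaming

## 1 Introduction

A planner who places a facility needs to know where it should stand, and not only what it will cost. When the customers are many, or become known over time, the planner would also like to replace them by a few representatives. We ask how many representatives it takes to keep the facility in the right place.

Let $A\subset\mathbb R^d$ consist of $n$ points, the *foci*, with positive weights $w$. With the Euclidean norm, put
$$\varphi_A(x):=\sum_{a\in A}w(a)\|x-a\|.$$
The minimum $r^*(A)$ is the *Fermat radius*, and a minimizer $x^*$ is a *Fermat point*. We call the level sets of $\varphi_A$ *$n$-ellipses* in every dimension.

Junginger, Mantas, Papadopoulou, Suderland and Yap [13] distinguish three senses in which $\tilde x$ may approximate $x^*$: (A) in position, (B) in cost, with additive error, and (C) in cost, with relative error. They show that (A) is strictly the strongest. They give certified algorithms for (A) and for planar $n$-ellipses. The running times of their Fermat point algorithms depend on the configuration, and nearly collinear foci are their hard case.

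The same configurations defeat the usual guarantees of data reduction. Following an example in [13], take unit weights at $(0,\pm h)$ and $(2,\pm h)$, so that $x^*=(1,0)$. Multiply the two left weights by $1+\varepsilon$. No value of $\varphi_A$ changes by more than this factor, yet the Fermat point tends to $(0,0)$ as $h\to0$. Thus no fixed accuracy in cost controls the position. We show that small summaries in sense (A) nevertheless exist, for every configuration and in every dimension.

**Related Work.** Iterative methods for the Fermat point begin with Weiszfeld [19]. Cohen et al. [5] reach sense (C) in nearly linear time, using the fact that $\varphi_A$ has at most one nearly flat direction at a point.

Coresets that preserve all costs within a factor $1\pm\varepsilon$ have size $\tilde O(\varepsilon^{-2})$ [7], and $\Omega(\varepsilon^{-2})$ is necessary in high dimension [6]. In low dimension the bounds are $\tilde O(\sqrt d/\varepsilon)$ [11] and, for constant $d$, $\tilde O(\varepsilon^{-d/(d+1)})$ [1]. Closest in purpose are *stable coresets* [3, 4], which have size $O(\varepsilon^{-2})$ and serve all constrained versions of the problem at once. Their guarantee also concerns costs. On the line, a histogram solves our problem. For $d\ge2$ we know of no earlier coreset for the position.

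Several of our tools are borrowed. Halving by discrepancy, with power series kernels, follows [11, 14, 18]. Our loads are sensitivities in the sense of [15]. Gaussian projections play the role of the $\ell_1$ embedding in [4]. The split into near and far fields comes from multipole methods [9]. Our subdivision applies the principal component heuristic of [13] recursively, and it controls lengths as in Jones's traveling salesman theorem [12].

**Our Contributions.** We introduce *position coresets*, which are closed under unions and repeated reduction, and we nearly determine their optimal size.

- We construct them with $O(\varepsilon^{-2})$ foci in nearly linear time, and with $O(\sqrt d\,\varepsilon^{-1}\log^4(1/\varepsilon))$ foci in polynomial time. Both algorithms are Monte Carlo (Theorem 7).
- One coreset preserves the Fermat point under all convex costs and constraints, and it preserves the whole contour plot. Errors are relative to the diameter (Lemma 3 and Theorem 9).
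- We obtain a one-pass streaming summary with the same guarantees (Corollary 8).
- Among reweighted subsets, our size is optimal up to a constant for $d\ge\varepsilon^{-2}$, and up to $O(\log^4(1/\varepsilon))$ for every $d$ (Theorem 10).

In high dimension, preserving the position therefore takes no more foci, up to a constant, than preserving the cost. In fixed dimension it takes strictly more.

The proof never needs a lower bound on the curvature of $\varphi_A$. Instead, on every line, it bounds the error in the slope by the curvature on that same line, however small this is. The estimates for the individual tests are given in the Appendix.

## 2 Preliminaries

We work in the real RAM with square roots and random sampling. Logarithms are to base 2, and all implied constants are absolute. In a union of weighted sets, the weights of common points add. We study two problems.

**P1. Coreset for the Fermat Point:** Find a small reweighted $S\subseteq A$ such that, for every weighted set $B$, the sets of Fermat points of $A\cup B$ and $S\cup B$ are within Hausdorff distance $\varepsilon\operatorname{diam}(A\cup B)$.

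**P2. Coreset for n-Ellipses:** Find a small reweighted $S\subseteq A$ whose level sets approximate all the level sets of $\varphi_A$ in Hausdorff distance.

**Slopes.** A *query* is a pair $q=(x,v)$ with $\|v\|=1$. Let $\eta_a$ be the distance from $a$ to the query line $x+\mathbb Rv$. For $X\subseteq A$, put
$$\psi_a(x,v)=\frac{\langle x-a,v\rangle}{\|x-a\|},\qquad F_{w,X}(x,v)=\sum_{a\in X}w(a)\psi_a(x,v),$$
where $\psi_a(a,v)=0$. Write $F_w=F_{w,A}$. Away from the foci, $F_w$ is the derivative of $\varphi_A$ in direction $v$.

The function $\tau\mapsto\psi_a(x+\tau v,v)$ is nondecreasing. If $\eta_a>0$, its derivative is $\eta_a^2/\|x+\tau v-a\|^3$. Hence, for $\tau>0$,
$$F_w(x+2\tau v,v)-F_w(x+\tau v,v)\ \ge\ \tau\sum_{a\in A}\frac{w(a)\,\eta_a^2}{(\|x-a\|+2\tau)^3}.\tag{1}$$

**Position coresets.** We identify a reweighted subset $S$ with a function $w':A\to\mathbb R_{\ge0}$ whose support is $S$.

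▶ **Definition 1.** *$S$ is an* $\varepsilon$-position coreset *of $A$ if, for every query $(x,v)$,*
$$F_{w'}(x,v)\le F_w(x+hv,v)\quad\text{whenever}\quad h\ge\varepsilon\operatorname{diam}(A\cup\{x,x+hv\}).$$

Applying this to the query $(x+hv,-v)$ gives the same inequality with $w$ and $w'$ exchanged.

▶ **Lemma 2.** *(i) If $S_1,S_2$ are $\varepsilon$-position coresets of $A_1,A_2$, then $S_1\cup S_2$ is one of $A_1\cup A_2$. (ii) An $\varepsilon_2$-position coreset of an $\varepsilon_1$-position coreset of $A$ is an $(\varepsilon_1+\varepsilon_2)$-position coreset of $A$.*

**Proof.** For (i), add the two inequalities. For (ii), let $\Delta=\operatorname{diam}(A\cup\{x,x+hv\})$ and $h\ge(\varepsilon_1+\varepsilon_2)\Delta$. Chain the two inequalities through the point $x+\varepsilon_2\Delta v$. It lies between $x$ and $x+hv$, so both diameters involved are at most $\Delta$. ◀

▶ **Lemma 3.** *Let $S$ be an $\varepsilon$-position coreset of $A$. Let $g$ be a continuous convex function on a nonempty compact convex set $\Omega$, and put $f_A=\varphi_A+g$ and $f_S=\varphi_S+g$. For every $\lambda\ge0$, the sets*
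$$\{x\in\Omega: f_A(x)\le\min_\Omega f_A+\lambda\}\quad\text{and}\quad\{x\in\Omega: f_S(x)\le\min_\Omega f_S+\lambda\}$$
*are within Hausdorff distance $h=\varepsilon\operatorname{diam}(A\cup\Omega)$.*

**Proof.** Let $y$ lie in the first set, and let $x$ minimize $f_S$. If $\|y-x\|\le h$, then $x$ is the required point of the second set. Otherwise let $v=(y-x)/\|y-x\|$. By Definition 1 and the convexity of $g$, the slope of $f_S$ at $x+\tau v$ is at most the slope of $f_A$ at $x+(\tau+h)v$, for almost all $\tau\in[0,\|y-x\|-h]$. Integrating gives
$$f_S(y-hv)-f_S(x)\le f_A(y)-f_A(x+hv)\le\lambda.$$
So $y-hv$ lies in the second set. The other direction is symmetric. ◀

Fermat points lie in the convex hull of the foci. Taking $g=\varphi_B$, $\Omega=\operatorname{conv}(A\cup B)$ and $\lambda=0$ therefore shows that a position coreset solves P1.

## 3 Coresets for the Fermat point

We remove a constant fraction of the foci in each round. A round subdivides $A$, attaches tests to the cells, and moves weight so that all tests are passed.

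### 3.1 Subdividing along principal components

Scale $A$ so that $1/2\le\operatorname{diam}A\le1$, which takes $O(nd)$ time. Fix a depth $J\ge1$ and define
$$b_j=\min\{(j+1)^2,\,J+1\},\qquad s_0=1,\qquad s_{j+1}=\tfrac12s_j\sqrt{1+1/b_j}.$$
Since $\sum_{j=0}^J1/b_j<3$, we have
$$s_j/2\le s_{j+1}\le s_j/\sqrt2,\qquad 2^{j-J}\le s_J/s_j,\qquad s_J\le5\cdot2^{-J}.\tag{2}$$

We build a binary tree of subsets $P\subseteq A$, with root $A$. Let $c_P$ be the weighted centroid of $P$. For a line $\ell$, put
$$Q_P(\ell)=\sum_{a\in P}w(a)\operatorname{dist}(a,\ell)^2.$$
Choose a line $\ell_P$ through $c_P$ such that $Q_P(\ell_P)\le2Q_P(\ell)$ for every line $\ell$. This takes $O(|P|d)$ time. Indeed, some optimal line passes through $c_P$, and Frequent Directions finds, in linear time, a rank-one projection whose squared Frobenius error is at most twice the optimum [8, Theorems 1.2 and 1.5].

Nodes of depth $J$ are *leaves*. At a node $P$ of depth $j<J$, set aside the foci
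$$G_P=\{a\in P:\operatorname{dist}(a,\ell_P)>s_j/(4\sqrt{b_j})\}.$$
Project the remaining foci to $\ell_P$ and split them at the midpoint of the projection. The nonempty halves are the children of $P$.

By induction, a node of depth $j$ has diameter at most $s_j$. Two foci of a child differ by at most $s_j/2$ along $\ell_P$, and by at most $s_j/(2\sqrt{b_j})$ across it. Moreover, for **every** line $\ell$,
$$w(G_P)\le32\,b_j\,Q_P(\ell)/s_j^2.\tag{3}$$
This is the purpose of the tree: the weight set aside at $P$ is matched by curvature that $P$ contributes on every nearby line.

The leaves and the nonempty sets $G_P$ are the *blocks*. They partition $A$, there are fewer than $2^{J+1}$ of them, and every node is a union of blocks.

### 3.2 Testing a reweighting

A *test* consists of a set $X\subseteq A$, a function $\xi:X\to\mathbb R_{>0}$, a family of queries, and a kernel $K(a,q)$. Its *error* for $w'$ is
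$$\sup_q\Big|\sum_{a\in X}\big(w'(a)-w(a)\big)\,\xi(a)K(a,q)\Big|.$$
We write $Q_P(q)$ for the value of $Q_P$ on the query line.

▶ **Definition 4.** *A node $P$ of depth $j$ has the following tests.*

1. *The* near test*, present if $j<J$ and $G_P\ne\emptyset$, has $X=G_P$, $\xi=1/w(G_P)$ and $K(a,q)=\psi_a(q)$. It uses all queries.*
2. *The* far test *has $X=P$. Write $a=c_P+t_ae+z_a$, where $e$ is a unit direction of $\ell_P$ and $z_a\perp e$. Put $W=w(P)$, $T=\sum_Pw(a)t_a^2$ and $Z=\sum_Pw(a)\|z_a\|^2$. With $R=\|x-c_P\|$, let*
$$\xi(a)=\frac1W+\frac{t_a^2}T+\frac{\|z_a\|^2}Z,\qquad K(a,q)=\frac{R^2\,(1-\psi_a(q))}{\xi(a)\,Q_P(q)},$$
*where terms of $\xi$ with zero denominator are omitted. It uses the queries with $R\ge20s_j$, $\langle x-c_P,v\rangle\ge0$ and $Q_P(q)>0$.*

*A test of depth $j$ is* passed *if its error is at most $\theta\,2^{j-J}/b_j$, where $\theta=10^{-7}$.*

Every test satisfies $\sum_Xw(a)\xi(a)\le3$.

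▶ **Lemma 5.** *If $w'\ge0$ preserves the weight of every block and passes all tests, then it is an $(800\cdot2^{-J})$-position coreset.*

**Proof.** For a node $P$ of depth $j$ and any query with $\|x-c_P\|\ge20s_j$, we have
$$|F_{w',P}(q)-F_{w,P}(q)|\le\theta\,\frac{s_J}{s_j}\,\frac{Q_P(q)}{\|x-c_P\|^2}.\tag{4}$$
To see this, reverse $v$ if necessary so that $\langle x-c_P,v\rangle\ge0$. Since $w'(P)=w(P)$, we may replace $\psi_a$ by $\psi_a-1$ on the left. If $Q_P(q)=0$, all these terms vanish. Otherwise the far test and (2) give (4).

Fix a query $q=(x,v)$. Call a node $P$ of depth $j$ *near* if $\|x-c_P\|<20s_j$, and *far* otherwise. We find a small $\tau$ such that
$$F_{w'}(x,v)\le F_w(x+2\tau v,v).\tag{5}$$

*Case 1: the root is far.* Let $R=\|x-c_A\|$ and $\tau=s_JR$. Then $\|x-a\|+2\tau\le4R$ for all $a$, so the right side of (1) is at least $s_JQ_A(q)/(64R^2)$. This covers the error in (4), and (5) follows by monotonicity.

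*Case 2: the root is near.* Let $\tau=40s_J$. Visit the root, and visit the children of every visited near node. For a visited node $P$, put $Y_P=G_P$ if $P$ is near and not a leaf, and $Y_P=P$ otherwise. The sets $Y_P$ partition $A$. We claim that
$$F_{w',Y_P}(x,v)\le F_{w,Y_P}(x+\tau v,v)+32\,\theta s_J\,Q_P(q)/s_j^3,\tag{6}$$
where $j$ is the depth of $P$. There are three possibilities.

- If $P$ is far, use (4) at $x$, and then the monotonicity of $F_{w,P}$.
- If $P$ is near and not a leaf, use the near test with (2) and (3), and then the monotonicity of $F_{w,G_P}$.
- If $P$ is a near leaf, first use the monotonicity of $F_{w',P}$ to move to $x+\tau v$. This point has distance at least $20s_J$ from $c_P$ and lies on the same line, so (4) applies there.

Now let $a$ belong to a visited node of depth $j$. That node is the root or has a near parent, so $\|x-a\|\le42s_j$ and $\|x-a\|+2\tau\le122s_j$. The visited nodes containing $a$ form a path. By (2), the sum of $s_j^{-3}$ along this path is at most twice its last term. Hence the error terms in (6) add up to at most
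$$64\cdot122^3\,\theta s_J\sum_{a\in A}\frac{w(a)\,\eta_a^2}{(\|x-a\|+2\tau)^3}.$$
Since $64\cdot122^3\,\theta<40$, this is at most the right side of (1). This proves (5).

In both cases $2\tau\le160\,s_J\operatorname{diam}(A\cup\{x\})$. Monotonicity and (2) finish the proof. ◀

### 3.3 Removing foci

Assume $n\ge2^{J+3}$. The *load* of a focus $a$ is the sum of $w(a)\xi(a)/(2^jb_j)$ over all tests with $a\in X$, where $j$ is the depth of the test. There are at most $2^{j+1}$ tests of depth $j$, so the total load is at most $18$. Call a focus *light* if its load is at most $36/n$. At least $n/2$ foci are light.

**Algorithm 1** One round of reduction

**Input:** Foci set $A$, accuracy $\delta$. **Output:** Weights $w'$.

1. Build the tree of depth $J=\lceil\log(800/\delta)\rceil$ and compute all loads.
2. In each block, form as many disjoint pairs $(a_i,a_i')$ of light foci as possible. Name them so that $m_i:=w(a_i)\le w(a_i')$.
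3. Choose signs $\sigma_i=\pm1$. If more than half are positive, negate all of them.
4. Set $w'(a_i)=w(a_i)+\sigma_im_i$ and $w'(a_i')=w(a_i')-\sigma_im_i$. Keep all other weights.

Fewer than $2^{J+1}\le n/4$ light foci stay unpaired, so there are at least $n/8$ pairs. Each negative sign deletes a focus, so at most $15n/16$ foci remain. The new weights are nonnegative and preserve the weight of every block. Negating all signs changes the error of no test.

▶ **Lemma 6.** *There is a constant $C$ such that, for $\delta,p\in(0,1/2]$, Algorithm 1 returns a $\delta$-position coreset with probability at least $1-p$ in each of the following cases.*

*(a) $n\ge C\delta^{-2}\log(1/p)$, and the signs are independent and uniform. The time is $O(nd\log(1/\delta))$. (See Appendix B.)*

*(b) $n\ge C\sqrt d\,\delta^{-1}\log^4(n/p)$, and the signs are chosen as in Appendix C. The time is polynomial in $n$, $d$ and $\log(1/p)$.*

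Repeating the round gives the main result.

▶ **Theorem 7.** *Let $A$ be any set of $n$ weighted foci in $\mathbb R^d$, and let $\varepsilon,p\in(0,1/2]$. With probability at least $1-p$, one can compute an $\varepsilon$-position coreset of $A$*

*(a) of size $O(\varepsilon^{-2}\log(1/p))$, in time $O(nd\log(1/\varepsilon))$;*

*(b) of size $O\big(\sqrt d\,\varepsilon^{-1}\log^4\frac1{\varepsilon p}\big)$, in additional time polynomial in $d$, $1/\varepsilon$ and $\log(1/p)$.*

*The total weight is preserved, and integer weights remain integers.*

**Proof.** Let $N=C_1\varepsilon^{-2}\log(1/p)$ for a large constant $C_1$, and let $n_k$ be the number of foci before round $k=0,1,\dots$. While $n_k>N$, apply Lemma 6(a) with
$$p_k=\frac{pN}{32\,n_k},\qquad\delta_k=\max\Big\{\sqrt{C\log(1/p_k)/n_k},\ \varepsilon2^{-k-3}\Big\}.$$
Read backwards from the last round, the ratios $n_k/N$ are at least $1,\frac{16}{15},(\frac{16}{15})^2,\dots$. Hence $\sum p_k\le p/2$ and
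$$\sum_k\delta_k\le O\Big(\sqrt{\log(1/p)/N}\Big)+\varepsilon/4\le\varepsilon/2.$$
By Lemma 2, the result is an $(\varepsilon/2)$-position coreset. The time is
$$\sum_kO\big((15/16)^k\,nd\,(k+\log(1/\varepsilon))\big)=O(nd\log(1/\varepsilon)).$$

For (b), continue with Lemma 6(b), allowing failure probability $p/(2N)$ in each of at most $N$ rounds. Let $L_0=\log(2N^2/p)=O(\log\frac1{\varepsilon p})$. Use $\delta_k=C\sqrt d\,L_0^4/n_k$ as long as $n_k>32C\sqrt d\,L_0^4/\varepsilon$. These accuracies sum to at most $\varepsilon/2$.

The last assertion follows from step 4 of Algorithm 1. ◀

▶ **Corollary 8.** *Consider a stream of at most $n$ weighted points in $\mathbb R^d$, where $n\ge2$ is known, and let $\varepsilon\in(0,1/2]$. With probability at least $1-1/n$, an $\varepsilon$-position coreset of every prefix can be maintained in one pass, storing $O(\varepsilon^{-2}\log^4n)$ foci. The amortized time per point is $O(d\log(\varepsilon^{-1}\log n))$. With polynomial time and workspace per update, it suffices to store $O(\sqrt d\,\varepsilon^{-1}\log^6(n/\varepsilon))$ foci between updates.*

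**Proof.** We use merge-and-reduce, as in [10]. Let $N$ be the size bound of Theorem 7 for accuracy $\varepsilon/\log n$ and failure probability $n^{-2}$. Cut the stream into batches of $N$ points, and give each batch level 0. Whenever two sets have the same level, replace them by a coreset of their union, one level higher. No level exceeds $\log n$, and there are at most $n/N$ reductions. By Lemma 2, the $O(N\log n)$ stored foci, including the unfinished batch, form an $\varepsilon$-position coreset. ◀

Any algorithm for sense (A), such as those in [13], can then be run on the stored foci.

## 4 Coresets for n-ellipses

For $\lambda\ge0$, let $E_A(\lambda)=\{x:\varphi_A(x)\le r^*(A)+\lambda\}$. For $\lambda>0$, its boundary is the $n$-ellipse of radius $r^*(A)+\lambda$. A position coreset solves P2 for all radii at once.

▶ **Theorem 9.** *Let $S$ be an $\varepsilon$-position coreset of $A$, with $\varepsilon\le1/4$. For every $\lambda\ge0$, the sets $E_A(\lambda)$ and $E_S(\lambda)$ are within Hausdorff distance $2\varepsilon\operatorname{diam}(A\cup E_A(\lambda))$, and so are their boundaries.*

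**Proof.** Apply Lemma 3 with $g=0$ and $\Omega=\operatorname{conv}(E_A(\lambda)\cup E_S(\lambda))$. The distance is at most $\varepsilon D$, where $D=\operatorname{diam}(A\cup\Omega)$. It follows that $D\le\operatorname{diam}(A\cup E_A(\lambda))+2\varepsilon D$, which gives the bound.

Now let $x$ be a boundary point of one of the two sets. If $x$ is not interior to the other, its nearest point there is a boundary point within distance $\varepsilon D$. Otherwise, an outer normal ray at $x$ leaves the other set within distance $\varepsilon D$. ◀

**Contour plots.** In the plane, $O(\varepsilon^{-1}\log^4(1/\varepsilon))$ of the foci thus reproduce an entire contour plot. This includes arbitrarily thin contours and contours that pass through foci.

## 5 Lower bound

The lower bound needs only the case of P1 in which $B$ has at most one point. Like the bound for kernel density estimates in [18], it uses many small simplices.

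▶ **Theorem 10.** *For all $d\ge1$ and $\varepsilon\in(0,1/2]$, there is a set $A\subset\mathbb R^d$ with unit weights such that every nonempty reweighted $S\subseteq A$ satisfying P1 for all $|B|\le1$ has size $\Omega(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$.*

**Proof.** We may assume $\varepsilon\le c:=1/500$.

For $d\le2$, take the collinear points $0,1/m,\dots,1$, where $m=\lfloor1/(3\varepsilon)\rfloor$. Any $a\in A$ becomes the unique Fermat point after adding a suitable weight at $-1/m$ or $1+1/m$, or nothing. Some focus of $S\cup B$ is a Fermat point of $S\cup B$, and it must lie within $2\varepsilon<1/m$ of $a$. Hence $S$ contains all of $A$.

For $d\ge3$, put
$$k=\min\{d-2,\lfloor c^2/\varepsilon^2\rfloor\},\qquad m=\Big\lfloor\big(c/(\varepsilon\sqrt k)\big)^{1/2}\Big\rfloor,\qquad M=m^2,\qquad\nu=\frac1{16M}.$$
Let $o_1,\dots,o_M$ form a planar $m\times m$ grid with spacing $1/m$. Summing over square rings gives $\sum_{l\ne i}\|o_i-o_l\|^{-1}\le8M$ for every $i$. Let $e_1,\dots,e_k$ be orthonormal and perpendicular to the grid. The foci are all the points $o_i+\nu e_j$. Their number is $n=Mk\ge c\sqrt k/(4\varepsilon)$, so it suffices to show that $|S|>n/2$.

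Suppose not. Put $y_i=\sum_j(w'(o_i+\nu e_j)-1)e_j$, and choose $i$ to maximize $\|y_i\|$. Then $\|y_i\|^2\ge k/2$. The component of $U=\nabla\varphi_A(o_i)-\nabla\varphi_S(o_i)$ in the span of the $e_j$ is
$$y_i+\sum_{l\ne i}\frac{\nu\,y_l}{\sqrt{\|o_i-o_l\|^2+\nu^2}}.$$
Therefore $\|U\|\ge\|y_i\|/2\ge\sqrt k/3$.

Let $B$ be a focus at distance 1 from $o_i$ whose gradient cancels $\nabla\varphi_S(o_i)$, or let $B=\emptyset$ if that gradient vanishes. The weight of $B$ is at most $n+\|U\|$. Then $o_i$ is a Fermat point of $S\cup B$, while $\nabla\varphi_{A\cup B}(o_i)=U$.

Within distance $\nu/2$ of $o_i$, the Hessian of $\varphi_{A\cup B}$ has norm at most
$$2k/\nu+16kM+2(n+\|U\|)=50n+2\|U\|.$$
So the distance from $o_i$ to every Fermat point of $A\cup B$ is at least
$$\min\Big\{\frac\nu2,\ \frac{\|U\|}{50n+2\|U\|}\Big\}\ge\frac1{153\,M\sqrt k}\ge\frac{\varepsilon}{153\,c}>3\varepsilon.$$
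Since $\operatorname{diam}(A\cup B)<3$, this contradicts P1. ◀

**Concluding remarks.** Convexity alone does not explain Theorem 7, and its analogue fails for the $\ell_1$ norm. Take foci $(a_i,0)$ with $a_i\in[0,1]$. For small $\alpha>0$, consider the segment $\Omega=\{(a_i+\alpha t,\,2+t):|t|\le1\}$. After subtracting an affine function, the $\ell_1$ cost on $\Omega$ has its unique minimum at $t=0$. If the $i$-th focus is dropped, the cost is affine and an endpoint is optimal. So for $\varepsilon<1/4$ the conclusion of Lemma 3 requires all $n$ foci.

Three questions remain open. We do not know whether the factor $\log^4(1/\varepsilon)$ can be removed. Theorem 10 concerns subsets, and foci outside $A$ might allow smaller summaries in high dimension. Finally, our algorithms do not verify their tests, and a deterministic construction in nearly linear time would be valuable for certified computation.

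## Appendix content

Appendix A represents the kernels of the tests. Appendices B and C prove the two parts of Lemma 6.

## A Details on the tests

### A.1 The far kernel

▶ **Lemma 11.** *The kernel of a far test has the form $K(a,q)=\langle\alpha(q),\beta(a)\rangle$ in a Hilbert space, with $\|\alpha(q)\|\le150$ and $\|\beta(a)\|\le1$. Each product $\langle\beta(a),\beta(a')\rangle$ can be computed in $O(d)$ time.*

**Proof.** Put the origin at $c_P$, and write $s=s_j$, $Q=Q_P(q)$ and $r=\|x-a\|$. Since $r^2=\eta_a^2+\langle x-a,v\rangle^2$,
$$K(a,q)=\frac{\eta_a^2}{\xi(a)Q}\cdot\frac{R^2}{r\,(r+\langle x-a,v\rangle)}.$$
We represent each factor as an inner product.

*First factor.* Let $\Pi$ be the projection onto $v^\perp$, and put $u_0=-\Pi x$ and $u_1=\Pi e$. The centroid is the origin, so
$$Q=\sum_Pw(a)\|t_au_1+\Pi z_a\|^2+W\|u_0\|^2.$$
Hence $W\|u_0\|^2\le Q$. Also $Z=Q_P(\ell_P)\le2Q$, and the triangle inequality gives $\sqrt T\,\|u_1\|\le\sqrt Q+\sqrt Z\le3\sqrt Q$. Now expand
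$$\eta_a^2=\|z_a\|^2-\langle z_a,v\rangle^2+2t_a\langle z_a,u_1\rangle+2\langle z_a,u_0\rangle+t_a^2\|u_1\|^2+2t_a\langle u_1,u_0\rangle+\|u_0\|^2.$$
Define
$$\bar a=\frac1{\sqrt{\xi(a)}}\Big(\frac1{\sqrt W},\frac{t_a}{\sqrt T},\frac{z_a}{\sqrt Z}\Big),\qquad\zeta_a=\frac{\|z_a\|^2}{Z\,\xi(a)},$$
reading entries with zero denominator as zero. Then $\|\bar a\|=1$ and $\zeta_a\le1$.

After division by $\xi(a)Q$, the seven terms are linear functionals of $(\zeta_a,\bar a\otimes\bar a)$. Their norms are at most $2,\,2,\,6\sqrt2,\,2\sqrt2,\,9,\,6,\,1$, which sum to less than $32$. So the first factor is a functional of norm at most $46$ of the vector $\beta_1(a)=(\zeta_a,\bar a\otimes\bar a)/\sqrt2$, and $\|\beta_1(a)\|\le1$.

*Second factor.* Let $\hat a=(a/s,\|a\|^2/s^2)$, so that $\|\hat a\|^2\le2$. Give a series $H=\sum_{k\ge0}\langle\alpha_k,\hat a^{\otimes k}\rangle$ the norm $|H|=\sum_k2^k\|\alpha_k\|$. This norm is submultiplicative.

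We have $r^2/R^2=1+H_0$, where $H_0=(\|a\|^2-2\langle a,x\rangle)/R^2$. Since $R\ge20s$, we get $|H_0|\le0.205$. The binomial series gives $r/R=1+H_1$, with $|H_1|\le1-\sqrt{0.795}<0.11$.

Let $t_0=\langle x,v\rangle/R\ge0$. The series $\langle a,v\rangle/R$ has norm at most $0.1$, so
$$(r+\langle x-a,v\rangle)/R=(1+t_0)(1+H_2),\qquad|H_2|\le0.21.$$
By geometric series, the second factor has norm at most $1/(0.89\cdot0.79)<2$. It is therefore a functional of norm at most $3$ of the vector $\beta_2(a)=(2^{-k}\hat a^{\otimes k})_{k\ge0}/\sqrt2$, and $\|\beta_2(a)\|\le1$.

Take $\beta=\beta_1\otimes\beta_2$. The product of the two functionals has norm at most $46\cdot3\le150$, and
$$\langle\beta(a),\beta(a')\rangle=\frac{\zeta_a\zeta_{a'}+\langle\bar a,\bar a'\rangle^2}{4-\langle\hat a,\hat a'\rangle}.\qquad◀$$

### A.2 The near kernel

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$. Splitting $v$ into components parallel and perpendicular to $x-a$ gives
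$$\psi_a(x,v)=\sqrt{\pi/2}\ \mathbb E_\gamma\big[\langle\gamma,v\rangle\operatorname{sign}\langle\gamma,x-a\rangle\big].\tag{7}$$
This also holds at $x=a$. For fixed $\gamma$, order the foci by $\langle\gamma,a\rangle$. For every $x$, the sign in (7) is then $+1$ on a prefix, $-1$ on a suffix, and $0$ in between.

### A.3 The error of a test

In both parts of Lemma 6, a large $C$ ensures $n\ge2^{J+3}$. By Lemma 5, it remains to show that all tests are passed.

Fix a test of depth $j$. Every pair lies inside $X$ or outside it. The error is
$$\sup_q\Big|\sum_i\sigma_im_i\big(\xi(a_i)K(a_i,q)-\xi(a_i')K(a_i',q)\big)\Big|,\tag{8}$$
where the sum runs over the pairs inside $X$. Put $\rho_i=m_i(\xi(a_i)+\xi(a_i'))$ and $\mu_j=36\cdot2^jb_j/n$. Both foci of a pair are light and have weight at least $m_i$. Hence
$$\rho_i\le2\mu_j,\qquad\sum_i\rho_i\le3,\qquad\|\rho\|^2=\sum_i\rho_i^2\le6\mu_j.\tag{9}$$

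## B Proof of Lemma 6(a)

For a far test, Lemma 11 bounds (8) by $150$ times the norm of a randomly signed sum of vectors of lengths at most $\rho_i$. The expected error is thus at most $150\|\rho\|$.

For a near test, $m_i\xi(a_i)=m_i\xi(a_i')=\rho_i/2$. By (7), Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E_\sigma\sup_q\Big|\sum_i\sigma_i\rho_i\psi_{a_i}(q)\Big|\le\sqrt{\frac\pi2}\Big(\mathbb E_\gamma\mathbb E_\sigma\sup_x\Big|\sum_i\sigma_i\rho_i\operatorname{sign}\langle\gamma,x-a_i\rangle\Big|^2\Big)^{1/2}.$$
For fixed $\gamma$, the inner supremum is at most the largest absolute prefix sum plus the largest absolute suffix sum. By Doob's maximal inequality, each of these has $L^2$ norm at most $2\|\rho\|$. The same bound holds for the $a_i'$. So the expected error is at most $4\sqrt{\pi/2}\,\|\rho\|$.

In either test, changing $\sigma_i$ changes the error by at most $300\rho_i$. By the bounded differences inequality [17], the error exceeds its mean by $u\|\rho\|$ with probability at most $\exp(-2u^2/300^2)$.

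Allow each test of depth $j$ the failure probability $p\,4^{-j-1}$. These probabilities sum to at most $p$. Outside the failure events, (9) bounds every error at depth $j$ by
$$O\Big(\sqrt{\mu_j\,(j+1)\log(1/p)}\Big).$$
Since $b_j\le(j+1)^2$, the ratio of this bound to the threshold $\theta2^{j-J}/b_j$ is
$$O\Big(2^{-j/2}(j+1)^{7/2}\cdot2^J\sqrt{\log(1/p)/n}\Big).$$
The factor that depends on $j$ is bounded, and $2^J\le1600/\delta$. For large $C$, all tests are passed.

Each level of the tree, with its contribution to the loads, takes $O(nd)$ time. The total time is $O(ndJ)$. ◀

## C Proof of Lemma 6(b)

We use two published results.

- *Sign patterns* [16, Theorem 6.2.1]. For $m\ge k\ge2$, any $m$ real polynomials of degree at most $\Delta$ in $k$ variables have at most $(50\Delta m/k)^k$ sign patterns.
- *Gram–Schmidt walk* [2]. Given vectors $V_i$ of norm at most 1, a randomized polynomial-time algorithm finds signs such that $\mathbb E\exp\langle\alpha,\sum_i\sigma_iV_i\rangle\le\exp(20\|\alpha\|^2)$ for all $\alpha$.

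Let $L=\lceil\log(n/p)\rceil$. Then $J+2\le L$, and there are at most $n$ tests.

**Finitely many queries.** Call two queries of a test equivalent if they give the same value $\lfloor nK(a,q)\rfloor$ for every $a\in X$. Since $|K|\le150$, a class is determined by $O(n^2)$ comparisons of the form $K(a,q)\ge k/n$.

For $x\ne a$, clearing denominators turns such a comparison into $U_1\ge U_2\|x-a\|$, where $U_1$ and $U_2$ are polynomials of bounded degree in $(x,v)$. So the signs of $\|x-a\|^2$, $U_1$, $U_2$ and $U_1^2-U_2^2\|x-a\|^2$ decide it. Hence there are $n^{O(d)}$ classes over all tests.

For the analysis only, fix one representative of each class. By (9), restricting (8) to representatives changes it by at most $3/n$.

**Vectors for the near tests.** Fix $\gamma$, and consider the dyadic intervals of ranks in the order of Appendix A.2. Each focus lies in at most $L$ of them, and each prefix or suffix is a disjoint union of at most $2L$. Let $\beta_\gamma(a)$ be the indicator vector of the intervals containing $a$. Then
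$$\operatorname{sign}\langle\gamma,x-a\rangle=\langle\alpha_\gamma(x),\beta_\gamma(a)\rangle$$
for a vector $\alpha_\gamma(x)$ with $\|\alpha_\gamma(x)\|^2\le4L$.

Draw $N=O(n^2dL)$ independent Gaussian vectors $\gamma_k$, and put
$$\beta(a)=\frac1{\sqrt{NL}}\bigoplus_k\beta_{\gamma_k}(a),\qquad\alpha(q)=\sqrt{\frac{\pi L}{2N}}\ \bigoplus_k\langle\gamma_k,v\rangle\,\alpha_{\gamma_k}(x).$$
Then $\|\beta(a)\|\le1$, and $\langle\alpha(q),\beta(a)\rangle$ is an empirical mean for (7), with subgaussian summands. Apply Chernoff bounds and a union bound over all near tests, representatives and foci. With probability at least $1-p/2$, we always have
$$|\langle\alpha(q),\beta(a)\rangle-\psi_a(q)|\le\frac1n\qquad\text{and}\qquad\frac1N\sum_k\langle\gamma_k,v\rangle^2\le2.$$
The second inequality gives $\|\alpha(q)\|\le4L$. By the first, replacing $K$ by $\langle\alpha,\beta\rangle$ costs at most another $3/n$ in (8). For the far tests, take $\alpha$ and $\beta$ from Lemma 11.

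**Balancing all tests together.** Give the $i$-th pair a vector $V_i$ with one component for each test. If the test has depth $j$ and contains the pair, this component is
$$\frac{m_i}{\mu_j}\big(\xi(a_i)\beta(a_i)-\xi(a_i')\beta(a_i')\big).$$
Otherwise it is zero. A pair lies in at most $J+2$ tests, so $\|V_i\|\le2\sqrt L$ by (9). The Gram matrix of the $V_i$ can be computed in polynomial time, and it yields finite coordinates for them. Choose the signs by running the Gram–Schmidt walk on the vectors $V_i/(2\sqrt L)$.

Every representative has $\|\alpha(q)\|=O(L)$. Place $\alpha(q)$ in the component of its test, and take a union bound over the $n^{O(d)}$ representatives. With probability at least $1-p/2$, all of them satisfy
$$\Big|\Big\langle\alpha(q),\sum_i\sigma_iV_i\Big\rangle\Big|=O\big(L\cdot\sqrt L\cdot\sqrt{dL}\big)=O(\sqrt d\,L^2).$$
Since $6/n\le\mu_j$, every error at depth $j$ is then $O(\mu_j\sqrt d\,L^2)$. Since $b_j\le L$, its ratio to the threshold $\theta2^{j-J}/b_j$ is $O(2^J\sqrt d\,L^4/n)$. For large $C$, all tests are passed. ◀
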